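# Leading a Hidden Follower under Tail Risk: A Sharp Batch Threshold and the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperative Stackelberg bandits in which the follower runs its own no-regret algorithm and the leader sees the rewards but not the follower's action. For mean reward, hiding this action is known to leave the regret rate unchanged. We show that CVaR behaves very differently. Let the players have $A$ and $B$ actions, and let each of $K$ rounds produce $m$ independent rewards. If $m<B$, every leader has linear worst-case regret. If $m\ge B$, the minimax regret has order $A^{1/(2B)}K^{1-1/(2B)}$, up to logarithms. We also determine its dependence on $m$ and the tail level $\tau$ when $m\tau\ge1$. Finally, we classify all bounded risk-averse spectral utilities: sublinear regret is possible exactly when $m\ge B$ or the spectrum is a polynomial of degree below $m$.

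## 1. Introduction

A platform often selects a provider and leaves the details of the job to it. The provider tunes its own configuration, and the platform sees only the quality of the requests served. Even when both sides want to avoid rare failures, the platform must compare providers without knowing which configuration produced which outcome.

Two results suggest that this should be easy. Kao et al. (2022) obtain regret $\widetilde O(\sqrt{ABK})$ for mean reward when the follower's action is hidden and only its regret guarantee is known. Anonymous (2026) obtains $\widetilde\Theta(\sqrt{ABK/\tau})$ for conditional value-at-risk (CVaR), using a public table indexed by both actions. We ask what a tail-risk-aware leader can achieve when it cannot fill in that table.

The obstacle is that a mixture of equally good distributions can have a worse CVaR than any of them. A follower that moves among optimal responses may therefore make a good leader action look bad. Several rewards from the same response should help, so we let each round return a batch of $m$ rewards. Both papers above have $m=1$.

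Our algorithm does not try to recover the hidden responses. It tests a candidate value by multiplying $B$ shortfall scores, one for each possible response. At the true value, suitable thresholds make one factor vanish in expectation whichever optimal response was played. At a value that is too high by $\Delta$, every factor has mean at least $\Delta$.

This test turns out to be optimal. For fixed $B$ and $\tau\le1/2$, the minimax CVaR regret is

$$\Theta(K)\qquad\text{if } m<B,$$

and, up to an additive $\widetilde O(A)$,

$$\widetilde\Theta\left(\frac{A^{1/(2B)}K^{1-1/(2B)}}{\sqrt{m\tau}}\right)\qquad\text{if } m\ge\max\{B,1/\tau\}.$$

The exponents of $A$ and $K$ are the same for every $m\ge B$. Thus two hidden responses already force regret $K^{3/4}$, and no fixed batch size restores $\sqrt K$. The threshold $m=B$ also holds for every bounded risk-averse spectrum that is not a polynomial.

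## 2. Model

The action sets are $\mathcal A=\{1,\dots,A\}$ and $\mathcal B=\{1,\dots,B\}$, with $2\le A\le K$. Each pair has an unknown reward law $\nu(a,b)$ on $[0,1]$. In round $k$ the leader announces $a_k$, and the follower privately chooses $b_k$. Both then see $m$ fresh independent draws from $\nu(a_k,b_k)$.

A spectrum is a nonincreasing function $\phi:[0,1]\to[0,C_\phi]$ with integral one (Acerbi, 2002). A law $P$ with distribution function $F_P$ has utility

$$M_\phi(P)=\int_0^1\phi(s)F_P^{-1}(s)\,ds=\int_0^1h(F_P(y))\,dy,\qquad h(s)=\int_s^1\phi. \tag{1}$$

Let $D(\phi)$ be the degree of $h$ if $h$ is a polynomial, and $\infty$ otherwise. The mean is the only utility with $D=1$. For $\tau\in(0,1)$, CVaR has $h(s)=(1-s/\tau)^+$ and $D=\infty$. It also has the shortfall form (Rockafellar and Uryasev, 2000)

$$\mathrm{CVaR}_\tau(P)=\max_{c\in[0,1]}\psi_P(c),\qquad \psi_P(c)=c-\tau^{-1}\mathbb E_{r\sim P}(c-r)^+. \tag{2}$$

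With $u(a,b)=M_\phi(\nu(a,b))$ and $g(a)=\max_bu(a,b)$, the regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\max_ag(a)-u(a_k,b_k)\Big).$$

The leader knows only a guarantee on the follower, modeled on that of Kao et al. (2022). Put $\sigma=(m\tau)^{-1/2}$ for CVaR and $\sigma=C_\phi m^{-1/2}$ for other spectra. Let $\gamma_i(a)=g(a)-u(a,b)$, where $b$ is the response at the $i$th visit to $a$. For $\kappa\ge1$, call the follower **$(\kappa,\delta)$-competent** if, for every instance and leader, with probability at least $1-\delta$,

$$\sum_{\kappa<i\le n}\gamma_i(a)\le\sigma\sqrt{\kappa n}\qquad\text{for all $a$ and all visit counts $n$ reached.} \tag{3}$$

The first $\kappa$ visits are a free warm-up. Throughout,

$$L=\log(4ABmK^2/\delta),\qquad \kappa_0=2^{12}BL,\qquad H=\kappa+(B+1)L.$$

Our lower bounds use a randomized version of successive elimination (Even-Dar et al., 2006). Fix a probability vector $q$ with all $q_b\ge1/(2B)$. For each $a$, the follower $\mathrm{Elim}(q)$ keeps an active set, initially $\mathcal B$. It draws from $q$ until it finds an active response, and plays that response. After $n$ plays, a response has the confidence interval $\widehat u\pm4\sigma\sqrt{L/n}$, where $\widehat u$ is the utility of its empirical law. The interval is $\mathbb R$ when $n=0$. A response is dropped when its interval lies entirely below that of another active response.

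**Lemma 1 (a competent follower)** *$\mathrm{Elim}(q)$ is $(\kappa_0,\delta)$-competent. With probability at least $1-\delta$, it never drops an optimal response.*

## 3. Lower Bound

The hard instances have rows $\nu(a,\cdot)$ in which all responses are optimal. The follower then makes no mistakes, and all regret comes from the leader. In this section $\delta\le1/8$, and the leader may know the follower's algorithm.

**Lemma 2 (two tied rows)** *Suppose that $M_\phi(P_b^-)=v$ and $M_\phi(P_b^+)=v+\Delta$ for all $b\in\mathcal B$, where $\Delta>0$. Let $Q^\pm=\sum_bq_b(P_b^\pm)^{\otimes m}$. If $\mathrm{KL}(Q^-\|Q^+)\le A/(32K)$, then every leader facing $\mathrm{Elim}(q)$ has $\mathbb E[\mathrm{Reg}(K)]\ge\Delta K/4$ on some instance.*

For CVaR we place both rows on a parabola in the space of laws, chosen so that the utility along it is a Chebyshev polynomial.

**Lemma 3 (Chebyshev rows)** *Let $\tau\le1/2$, $N=2B-1$, $q=(1,2,\dots,2)/N$ and $0<\eta\le1/16$. There are two tied rows with CVaR gap $\Delta=\eta/(2N^4)$ such that $Q^-=Q^+$ if $m<B$, and*

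$$\mathrm{KL}(Q^-\|Q^+)\le12\,(96m\tau\eta^2)^B\qquad\text{if }96m\tau\eta^2\le1.$$

**Theorem 4 (CVaR lower bound)** *Let $\tau\le1/2$ and take $q$ as in Lemma 3. For every leader facing $\mathrm{Elim}(q)$, some instance has*

$$\mathbb E[\mathrm{Reg}(K)]\ge\frac{K}{2^{15}B^4}\cdot\begin{cases}1,&m<B,\\[2pt] \min\Big\{1,\ \dfrac{(A/K)^{1/(2B)}}{\sqrt{m\tau}}\Big\},&m\ge B.\end{cases}$$

For a general spectrum we use alternate vertices of a regular polygon instead.

**Lemma 5 (polygon rows)** *Let $J$ be an integer with $2\le J\le D(\phi)$. There are laws $P_0,\dots,P_{2J-1}$ on $[0,1]$ and numbers $v$ and $\Delta>0$ such that*

$$M_\phi(P_l)=v+(-1)^l\frac\Delta2,\qquad \sum_{l\text{ even}}P_l^{\otimes(J-1)}=\sum_{l\text{ odd}}P_l^{\otimes(J-1)}.$$

**Theorem 6 (spectral lower bound)** *If $m<\min\{B,D(\phi)\}$, there are $q$ and $c(\phi,m)>0$ such that every leader facing $\mathrm{Elim}(q)$ has $\mathbb E[\mathrm{Reg}(K)]\ge c(\phi,m)K$ on some instance.*

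## 4. Product-UCB

Assume $m\ge B$, and first consider CVaR. For a candidate value $v$ and thresholds $\mathbf c=(c_1,\dots,c_B)$, the product

$$\prod_{j=1}^B\big(v-\psi_{\nu(a,b)}(c_j)\big) \tag{4}$$

can be estimated without bias from one batch, without knowing $b$. By (2), it is at least $(v-g(a))^B$ whenever $v\ge g(a)$. If $v=g(a)$ and each $c_j$ maximizes $\psi_{\nu(a,j)}$, it vanishes for every optimal $b$.

The factors in (4) can be as large as $1/\tau$, so we make them saturate. Set

$$\ell=\lfloor m/B\rfloor,\qquad\lambda=\tfrac12\min\{\tau,\sqrt{\tau/\ell}\},\qquad\Lambda=\ell\lambda.$$

Take $B$ disjoint blocks of $\ell$ rewards from a batch, and define

$$Y_j(c,v)=1-\prod_{r\in\text{block }j}\Big(1-\lambda\big[v-c+\tau^{-1}(c-r)^+\big]\Big),\qquad W(\mathbf c,v)=\prod_{j=1}^BY_j(c_j,v).$$

Let $\widehat W_n(a,\mathbf c,v)$ be the average of $W(\mathbf c,v)$ over the first $n$ visits to $a$, with each term clipped to $[-\sqrt{n/H},\sqrt{n/H}]$. Let $\mathcal C$ consist of the multiples of $\varepsilon=1/(mK)$ in $[0,1]$. The index is

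$$G_n(a)=\max\Big\{v\in\mathcal C:\ \min_{\mathbf c\in\mathcal C^B}\widehat W_n(a,\mathbf c,v)\le6\sqrt{H/n}\Big\}, \tag{5}$$

with $G_n(a)=1$ if $n=0$ or the set is empty.

> **Algorithm 1: Product-UCB**
>
> **Input:** $\tau,B,m,K,\kappa,\delta$. Set $n(a)=0$ for all $a$.
>
> **for** $k=1,\dots,K$ **do**
> 1. Play $a_k\in\arg\max_aG_{n(a)}(a)$.
> 2. Store the batch, increment $n(a_k)$, and recompute the index of $a_k$.

**Lemma 7 (block scores)** *Suppose the rewards have law $P$, and $\mu=v-\psi_P(c)\ge0$ with $c,v\in[0,1]$. Then*

$$1-e^{-\Lambda\mu}\le\mathbb EY_j(c,v)\le\min\{1,\Lambda\mu\},\qquad\mathbb EY_j(c,v)^2\le1.$$

**Lemma 8 (index accuracy)** *Against a $(\kappa,\delta)$-competent follower, with probability at least $1-2\delta$, every computed index satisfies $G_n(a)\ge g(a)$. On the same event, if $n\ge324H$, then*

$$G_n(a)-g(a)\le\frac{18\log(2B)}{\Lambda}\Big(\frac Hn\Big)^{1/(2B)}.$$

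**Lemma 9 (from indices to regret)** *Let $0<p\le1/2$ and $n_0\ge1$. Suppose the leader maximizes indices satisfying $g(a)\le G_n(a)\le1$, with $G_n(a)-g(a)\le Cn^{-p}$ for $n\ge n_0$. If (3) holds, then*

$$\mathrm{Reg}(K)\le A(n_0+1+\kappa)+2CK(A/K)^p+\sigma\sqrt{\kappa AK}.$$

**Theorem 10 (CVaR upper bound)** *Let $m\ge B$. Against any $(\kappa,\delta)$-competent follower, with probability at least $1-2\delta$, Algorithm 1 has*

$$\mathrm{Reg}(K)\le\frac{150B\log(2B)}{\min\{m\tau,\sqrt{m\tau}\}}\,K\Big(\frac{AH}K\Big)^{1/(2B)}+325AH.$$

For other spectra, supporting affine functionals of (1) take the place of the shortfall scores.

**Theorem 11 (spectral upper bound)** *In each case below, there is a leader that satisfies the bound with probability at least $1-2\delta$ against every $(\kappa,\delta)$-competent follower.*

1. *If $m\ge B$, then $\mathrm{Reg}(K)\le60\,C_\phi K(AH/K)^{1/(2B)}$.*
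2. *If $m\ge D(\phi)$, then $\mathrm{Reg}(K)=O_\phi(\sqrt{AHK})$.*

For $K\ge8$ and $\delta=1/K$, let $\mathfrak R(K)$ be the infimum over leaders of the worst expected regret over instances and $(\kappa_0,\delta)$-competent followers. Here $H=O(BL)$, so Theorems 4, 6, 10 and 11 give the following.

**Corollary 12 (minimax regret)** *For fixed $A,B,m$ and $\phi$,*

$$\mathfrak R(K)=o(K)\quad\Longleftrightarrow\quad m\ge\min\{B,D(\phi)\}.$$

*For CVaR with $\tau\le1/2$ and $m\ge\max\{B,1/\tau\}$, put $R^\star=A^{1/(2B)}K^{1-1/(2B)}/\sqrt{m\tau}$. There are absolute constants $c,C>0$ such that*

$$cB^{-4}R^\star\le\mathfrak R(K)\le CB\log(2B)\,L^{1/(2B)}R^\star+CABL.$$

**Relation to prior work.** The square-root CVaR rates of Wang et al. (2023), Chen (2026) and Anonymous (2026) use the identity of the action played. Hidden-action guarantees (Kao et al., 2022; Arora et al., 2021) concern means, and Theorem 11(2) is a direct reduction to that case.

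The obstruction at $m=1$ is the known nonconvexity of level sets of spectral utilities (Gneiting, 2011; Ziegel, 2016). Casalaina-Martin et al. (2017) use coinciding mixtures of $m$-fold products to rule out $m$-observation elicitation, and they estimate products of means from separate observations. Lemmas 3 and 5 construct such coincidences with the fewest components possible.

Identifying an entire $B$-component mixture takes groups of size $2B-1$ (Vandermeulen and Scott, 2015). In regular one-parameter families, the mixing distribution has minimax estimation rate $n^{-1/(4B-2)}$ (Heinrich and Kahn, 2015). The leader's problem has the smaller threshold $B$ and the faster rate $n^{-1/(2B)}$.

We borrow the moment-matching method from that literature; see also Wu and Yang (2020). The products inside $Y_j$ are betting capitals (Waudby-Smith and Ramdas, 2024), and the clipping is a variant of the truncated mean of Bubeck et al. (2013).

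## 5. Numerical Illustration

Table 1 gives an exact example with $A=B=2$ and $\tau=0.1$. Its last column is (4) at $v=1/2$ and $\mathbf c=(1/2,1)$.

*Table 1: Two leader actions that single rewards cannot separate.*

| Pair | Mass at $0$ | Mass at $1/2$ | Mass at $1$ | CVaR | Product |
|---|---|---|---|---|---|
| $(1,1)$ | 0 | 0.2 | 0.8 | $1/2$ | $0$ |
| $(1,2)$ | 0.05 | 0 | 0.95 | $1/2$ | $0$ |
| $(2,1)$, $(2,2)$ | 0.025 | 0.1 | 0.875 | $3/8$ | $1/32$ |

A follower that tosses a fair coin always responds optimally here. With $m=1$, the two leader actions generate the same observations, so the expected regret is at least $K/16$ under one of their two labelings. With $m=2$, the product separates them.

## 6. Discussion

Under tail risk, a follower's regret guarantee is not enough to let the leader learn at the usual rate. The size of the follower's action set determines both the batch size needed and the regret exponent.

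These are worst-case statements, and the hard instances use ties that the follower breaks privately. A leader that can prescribe a deterministic follower can replay its decisions from the shared rewards and recover the public table.

Three quantitative questions remain. When $m\tau<1$, our CVaR bounds can differ by a factor $(m\tau)^{-1/2}$. Their polynomial factors in $B$ do not match. For non-polynomial spectra other than CVaR, we have the exact threshold but no matching lower bound on the exponent above it.

## Appendix A. Lower-Bound Proofs

### A.1. Proof of Lemma 1

Generate each pair's rewards by applying its quantile function to its own sequence of independent uniforms. After $n$ batches, the empirical distribution function is $\widehat U\circ F$, where $\widehat U$ is that of $nm$ uniforms. By (1),

$$|\widehat u-u|\le\sup_s|h(\widehat U(s))-h(s)|.$$

For a general spectrum, the Dvoretzky–Kiefer–Wolfowitz inequality bounds this by $C_\phi\sqrt{L/(2nm)}$, except with probability $2e^{-L}$.

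For CVaR, the supremum is at most $\tau^{-1}\sup_{s\le\tau}|\widehat U(s)-s|$. Apply Bernstein's inequality at the points $j\tau/(nm)$, $1\le j\le nm$, and use monotonicity between them. With $z=\sqrt{L/(nm\tau)}$, the error is at most $\min\{1,\sqrt2z+2z^2\}\le4z$, except with probability $2nme^{-L}$.

By a union bound, all intervals are valid with probability at least $1-\delta/2$. On that event no optimal response is dropped.

The follower's first draws at successive visits to $a$ are independent with law $q$. A Chernoff bound and a union bound give the following with probability at least $1-\delta/2$: for all $a,b$ and $16BL\le i\le K$, at least $i/(4B)$ of the first $i$ such draws equal $b$. Every response still active after visit $i$ has then been played that often.

On both events, the gap of an active response is at most four times the largest active radius. Hence $\gamma_{i+1}(a)\le32\sigma\sqrt{BL/i}$ for $i\ge16BL$. Summing gives (3) with $\kappa=\kappa_0$. ∎

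### A.2. Proof of Lemma 2

In instance $0$, every row is $(P_b^-)_b$. Instance $a$ replaces row $a$ by $(P_b^+)_b$.

First let the follower draw independently from $q$ in every round. The leader then faces an ordinary bandit with observation laws $Q^\pm$. Let $n(a)$ be the final number of visits to $a$, and choose $a$ with $\mathbb E_0n(a)\le K/A$. By the chain rule, the divergence between the leader's transcripts in instances $0$ and $a$ is at most $1/32$. Pinsker's inequality gives $\mathbb E_an(a)\le K/2+K/8$.

This follower can be coupled with $\mathrm{Elim}(q)$ until the first elimination. All responses are optimal, so by Lemma 1 an elimination has probability at most $1/8$. Against $\mathrm{Elim}(q)$ we therefore have $\mathbb E_an(a)\le3K/4$. Each round away from $a$ costs $\Delta$. ∎

### A.3. Proof of Lemma 3

*The curve.* Let $T$ be the Chebyshev polynomial defined by $T(\cos\theta)=\cos N\theta$. It is odd, with $T(-1)=-1$ and $T'(-1)=N^2$. Markov's polynomial inequality, applied twice, gives $|T''|\le N^4$ on $[-1,1]$. Hence $\frac12(1+N^{-4}T'')$ is the density of a random variable $S$ on $[-1,1]$. For $t\in[-1,1]$, integrating twice gives

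$$\mathbb E(t-S)^+=p(t)+\frac{T(t)}{2N^4},\qquad p(t)=\frac{(t+1)^2}4+\frac{1-N^2(t+1)}{2N^4}\in\Big[-\frac12,\frac32\Big].$$

Define $P_t$ by $F_t(1)=1$ and

$$F_t(y)=\begin{cases}\tau\big(\tfrac12+\eta p(t)\big),&0\le y<\tfrac12,\\[2pt] \tau\big(1+\eta(F_S^{-1}(2y-1)-t)\big),&\tfrac12\le y<1,\end{cases}$$

where $F_S^{-1}(0)=-1$. The masses at $0$, $\frac12$ and $1$ are

$$\tau\big(\tfrac12+\eta p(t)\big),\qquad\tau\big(\tfrac12-\eta(1+t+p(t))\big),\qquad1-\tau-\tau\eta(1-t). \tag{6}$$

Each is at least $\tau/4$. The restriction of $P_t$ to $(\frac12,1)$ does not depend on $t$. Thus $P_t$ is a probability law that depends quadratically on $t$. By (1),

$$\mathrm{CVaR}_\tau(P_t)=\frac12\Big(\frac12-\eta p(t)\Big)+\frac\eta2\,\mathbb E(t-S)^+=\frac14+\frac{\eta T(t)}{4N^4}.$$

*The rows.* Put $t_b=\cos(2\pi(b-1)/N)$ and $P_b^\pm=P_{\pm t_b}$. Since $T(\pm t_b)=\pm1$, both rows are tied and the gap is as claimed.

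When $b\sim q$, the variable $t_b$ is distributed as the real part of a uniform $N$th root of unity. Its odd moments of order below $N$ vanish. Therefore

$$\sum_bq_bf(t_b)=\sum_bq_bf(-t_b)\qquad\text{for every polynomial $f$ of degree at most }2B-2. \tag{7}$$

The law $P_t^{\otimes m}$ has degree at most $2m$ in $t$, so $Q^+=Q^-$ when $m<B$.

*The divergence.* Let $d_t=dP_t/dP_1-1$. As $t$ varies, the masses in (6) change by at most $2\tau\eta$, $4\tau\eta$ and $2\tau\eta$. Hence $\|d_t\|_{L^2(P_1)}^2\le96\tau\eta^2$. The density of $Q^--Q^+$ with respect to $P_1^{\otimes m}$ is

$$\sum_{I\subseteq\{1,\dots,m\}}\ \sum_bq_b\Big(\prod_{i\in I}d_{-t_b}(r_i)-\prod_{i\in I}d_{t_b}(r_i)\Big).$$

Terms with $|I|<B$ vanish by (7). Terms with different $I$ are orthogonal, because each $d_t$ has mean zero under $P_1$. Also $Q^+\ge P_1^{\otimes m}/N$, since $t_1=1$. With $x=96m\tau\eta^2\le1$, we obtain

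$$\mathrm{KL}(Q^-\|Q^+)\le\chi^2(Q^-\|Q^+)\le4N\sum_{k=B}^m\binom mk(96\tau\eta^2)^k\le\frac{8N}{B!}x^B\le12x^B.\qquad∎$$

### A.4. Proof of Theorem 4

If $m<B$, take $\eta=1/16$, so the divergence is zero. Otherwise take

$$\eta=\frac1{192}\min\big\{1,\ (m\tau)^{-1/2}(A/K)^{1/(2B)}\big\}.$$

Then $96m\tau\eta^2\le(A/K)^{1/B}/384$, so the divergence is at most $A/(32K)$. In both cases Lemmas 2 and 3 give expected regret at least $\eta K/(8N^4)\ge\eta K/(128B^4)$. ∎

### A.5. Proof of Lemma 5

Let $\Theta=\{\theta_l=\pi l/J:0\le l<2J\}$. For a real function $\Psi$ on $\Theta$, write $\widehat\Psi(k)=\frac1{2J}\sum_l\Psi(\theta_l)e^{-\mathrm ik\theta_l}$. The coefficients with $1\le k\le J$ determine $\Psi$ up to a constant, and $\widehat\Psi(J)$ is real.

**Step 1: building laws from bands.** A *band* consists of a continuous weight $w\ge0$ of positive mass on a compact interval, together with continuous nondecreasing maps $f_\theta$, $\theta\in\Theta$, from that interval to $(0,1)$. We require $f_\theta$ to be affine in $(\cos\theta,\sin\theta)$. The *profile* of the band is the function $\theta\mapsto\int h(f_\theta(s))w(s)\,ds$.

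Take finitely many bands whose values lie in disjoint intervals, and list them in increasing order. Cut $[0,1)$ into consecutive pieces with lengths proportional to their masses. On each piece set $F_\theta(y)=f_\theta(s(y))$, where $s(y)$ is the right-continuous quantile function of the normalized weight, rescaled to that piece.

With $F_\theta(1)=1$, this defines a law $P_\theta$ that is affine in $(\cos\theta,\sin\theta)$. By (1), its utility is the total profile divided by the total mass.

The law $P_\theta^{\otimes(J-1)}$ is a trigonometric polynomial in $\theta$ of degree below $J$. Its sums over the even and odd points of $\Theta$ are therefore equal. It remains to find bands whose total profile is a constant plus a positive multiple of $(-1)^l$.

**Step 2: a regular zero.** Let $e_{kj}\ne0$ for $1\le k\le d$ and $1\le j\le2d$. We claim that the map

$$\Phi:\mathbb C^{2d}\to\mathbb C^d,\qquad\Phi_k(z)=\sum_je_{kj}z_j^k,$$

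has a zero at which its Jacobian has rank $d$.

The zero set contains the origin and is defined by $d$ equations, so it has dimension at least $d$. The rank is deficient at $z$ only if some $[\zeta]\in\mathbb{CP}^{d-1}$ satisfies $\sum_kk\zeta_ke_{kj}z_j^{k-1}=0$ for all $j$. For fixed $[\zeta]$, each of these is a nonzero polynomial equation in $z_j$, so there are finitely many solutions $z$. The variety of such pairs $(z,[\zeta])$ thus has dimension at most $d-1$. Its projection cannot contain the zero set, which proves the claim.

**Step 3: prescribing Fourier coefficients.** Let $1\le d\le J$. Suppose $I_1,\dots,I_{2d}\subset(0,1)$ are disjoint open intervals, and that on none of them is $h$ a polynomial of degree below $d$. We show that bands with values in these intervals can have any prescribed total coefficients $\widehat\Psi(1),\dots,\widehat\Psi(d)$, subject to $\widehat\Psi(J)$ being real when $d=J$.

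For $1\le k\le d$, the functional $w\mapsto\int hw^{(k)}$ is nonzero on $C_c^\infty(I_j)$. Nonnegative functions span that space, so each functional is nonzero on some nonnegative function. A generic positive combination $w_j$ of these $d$ functions makes all $d$ functionals nonzero. Then

$$h_j(x)=\int h(s+x)w_j(s)\,ds$$

is smooth near $0$, and $e_{kj}=h_j^{(k)}(0)/(2^kk!)\ne0$.

Use the weights $w_j$ and the maps $f_\theta(s)=s+\rho\,\mathrm{Re}(z_je^{\mathrm i\theta})$. For bounded $z$ and small $\rho$, their values stay in $I_j$. The total profile is $\Psi(\theta)=\sum_jh_j(\rho\,\mathrm{Re}(z_je^{\mathrm i\theta}))$.

The term of order $n$ in its Taylor expansion in $\rho$ contains only frequencies in $[-n,n]$. Hence, for $k\le d$, the function $\rho^{-k}\widehat\Psi(k)$ extends smoothly to $\rho=0$. Its value there is $\Phi_k(z)$ if $k<J$, and $2\,\mathrm{Re}\,\Phi_J(z)$ if $k=J$.

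At the point from Step 2, this limiting map vanishes and is a submersion. By the implicit function theorem, for a small fixed $\rho>0$ the attainable coefficient vectors contain a neighborhood of zero. Multiplying all weights by a large constant reaches any target.

**Step 4: two cases.** Suppose first that the distributional derivative $h^{(J)}$ has infinite support in $(0,1)$. Then Step 3 applies with $d=J$. Prescribing the coefficients of $(-1)^l$ finishes the proof.

Otherwise, $h$ is piecewise polynomial with finitely many pieces. Their largest degree $d$ satisfies $1\le d<J$. Since $D(\phi)\ge J$, there is a point $s_0\in(0,1)$ where two different polynomials meet. By continuity, near $s_0$,

$$h(s)=h_0(s)+\sum_{k=1}^d\alpha_k\big((s-s_0)^+\big)^k,\qquad\deg h_0\le d,\quad\alpha\ne0.$$

Put $\vartheta=\theta/2+\pi/(4J)$, $x=\sin^2\vartheta$ and $t=\cot\vartheta$. On $\Theta$, the values of $x$ are positive and those of $t$ are distinct. Each of $x$, $xt$ and $xt^2$ is affine in $(\cos\theta,\sin\theta)$. For $R>\max_\Theta|t|$ and small $\eta>0$, consider the band

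$$f_\theta(s)=s_0+\eta x(s-t),\qquad s\in[-R,R].$$

With weight one, its profile $\Psi_0$ is a trigonometric polynomial of degree at most $d$. This is immediate for the contribution of $h_0$. The $k$th truncated power contributes

$$\frac{\alpha_k\eta^k}{k+1}\,\big(x(R-t)\big)^{k-1}\cdot x(R-t)^2,$$

which has degree at most $k$.

The function $s\mapsto h(f_{\theta_l}(s))$ fails to be smooth exactly at $s=t(\theta_l)$. These $2J$ functions are therefore linearly independent. Inverting their Gram matrix gives a continuous $\omega$ with $\int h(f_{\theta_l})\,\omega=(-1)^l$ for all $l$. For small $\epsilon>0$, the weight $1+\epsilon\omega$ is positive and has profile $\Psi_0+\epsilon(-1)^l$.

Finally, choose $2d$ disjoint intervals inside a piece of degree $d$, away from the range of this band. Step 3 gives bands there that cancel $\widehat\Psi_0(1),\dots,\widehat\Psi_0(d)$. Their total profile also has degree at most $d<J$, so it cancels $\Psi_0$ up to a constant. What remains is a constant plus $\epsilon(-1)^l$. ∎

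### A.6. Proof of Theorem 6

Apply Lemma 5 with $J=m+1\le B$. Split $\mathcal B$ into $J$ nonempty groups of size at most $\lceil B/J\rceil$. Let $q$ spread mass $1/J$ evenly over each group, so that $q_b\ge1/(2B)$.

Assign the $J$ even laws to the groups to form one row, and the $J$ odd laws to form the other. Then $Q^+=Q^-$, and Lemma 2 applies. ∎

## Appendix B. Upper-Bound Proofs

For a fixed $a$, let $\mathbb E_i$ condition on everything up to and including the follower's choice at the $i$th visit to $a$. Martingale differences for visits that never occur are set to zero.

### B.1. Proof of Lemma 7

Let $X=v-c+\tau^{-1}(c-r)^+$ and $Z=1-Y_j(c,v)$. Then $\mathbb EX=\mu$ and $-1\le X\le1/\tau$, so $0\le\lambda\mu\le1/2$. The bounds on $\mathbb EY_j$ follow from $\mathbb EZ=(1-\lambda\mu)^\ell$.

Since $(X+1)(1/\tau-X)\ge0$, we have $\mathbb EX^2\le(1+\mu)/\tau$. Using $\lambda\le\tau$,

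$$\mathbb E(1-\lambda X)^2\le1-\lambda\mu+\lambda^2/\tau\le(1-\lambda\mu)(1+2\lambda^2/\tau).$$

Because $2\ell\lambda^2/\tau\le1/2$, this gives $\mathbb EZ^2\le e^{1/2}\,\mathbb EZ\le2\,\mathbb EZ$. Hence $\mathbb E(1-Z)^2\le1$. ∎

### B.2. Proof of Lemma 8

*Concentration.* Fix $a$, $n$, $\mathbf c\in\mathcal C^B$ and $v\in\mathcal C$ with $v\ge g(a)$. Write $W_i$ for the statistic at visit $i$, and $\overline W_n=n^{-1}\sum_{i\le n}\mathbb E_iW_i$. The blocks are conditionally independent, so Lemma 7 gives $\mathbb E_iW_i^2\le1$.

Clipping at $R=\sqrt{n/H}$ changes a conditional mean by at most $1/(4R)$, since $(|w|-R)^+\le w^2/(4R)$. We now use Freedman's (1975) inequality. A martingale with increments bounded by $2R$ and total conditional variance at most $n$ exceeds $\sqrt{2nH}+\frac43RH$ in absolute value with probability at most $2e^{-H}$. As $\sqrt2+\frac43+\frac14<3$, outside this event

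$$|\widehat W_n-\overline W_n|\le3\sqrt{H/n}. \tag{8}$$

Since $2AK|\mathcal C|^{B+1}e^{-H}\le\delta$, both (3) and all instances of (8) hold with probability at least $1-2\delta$. We work on that event.

*Optimism.* Let $v$ be the smallest grid point with $v\ge g(a)$. For each $b$, let $c_b\in\mathcal C$ be within $\varepsilon$ of a maximizer of $\psi_{\nu(a,b)}$. This function is $\tau^{-1}$-Lipschitz. If $b$ is played at visit $i$, then

$$0\le v-\psi_{\nu(a,b)}(c_b)\le\gamma_i(a)+2\varepsilon/\tau.$$

By Lemma 7, every factor of $\mathbb E_iW_i$ lies in $[0,1]$, and the $b$th is at most $\Lambda(\gamma_i(a)+2\varepsilon/\tau)$. Note that $\Lambda\sigma\le1/2$ and $2\Lambda\varepsilon/\tau\le1/K$. Thus (3) gives

$$\overline W_n\le\min\{1,\kappa/n\}+\tfrac12\sqrt{\kappa/n}+1/K\le3\sqrt{H/n}.$$

By (8), $v$ belongs to the set in (5), so $G_n(a)\ge g(a)$.

*Overestimation.* Put $\Delta=G_n(a)-g(a)\ge0$, and take thresholds that witness $G_n(a)$ in (5). Lemma 7 and (8) give

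$$(1-e^{-\Lambda\Delta})^B\le\overline W_n\le9\sqrt{H/n}.$$

If $n\ge324H$, then $x=(9\sqrt{H/n})^{1/B}\le2^{-1/B}$. The function $-\log(1-x)/x$ is increasing, and $1-2^{-1/B}\ge1/(2B)$. Therefore

$$\Lambda\Delta\le-\log(1-x)\le2x\log(2B)\le18\log(2B)\,(H/n)^{1/(2B)}.\qquad∎$$

### B.3. Proof of Lemma 9

Split the regret of round $k$ into $\max_ag(a)-g(a_k)$ and $g(a_k)-u(a_k,b_k)$. By (3) and Cauchy–Schwarz, the second terms sum to at most $A\kappa+\sigma\sqrt{\kappa AK}$.

By optimism, the first term is at most $G_n(a_k)-g(a_k)$, where $n$ counts earlier visits to $a_k$. Rounds with $n<n_0$ contribute at most $A(n_0+1)$. With $n(a)$ denoting the final counts, the other rounds contribute at most

$$C\sum_a\sum_{n=1}^{n(a)}n^{-p}\le2C\sum_an(a)^{1-p}\le2CK(A/K)^p.\qquad∎$$

### B.4. Proof of Theorem 10

The bound is trivial if $AH>K$. Otherwise apply Lemmas 8 and 9 with $p=1/(2B)$ and $n_0=324H$. Since $1+\kappa\le H$ and $\sigma\le1/(2\Lambda)$,

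$$\mathrm{Reg}(K)\le325AH+\frac{37\log(2B)}\Lambda\,K(AH/K)^{1/(2B)}.$$

Finally, $\ell\ge m/(2B)$ gives $\Lambda\ge\min\{m\tau,\sqrt{m\tau}\}/(4B)$. ∎

### B.5. Proof of Theorem 11

We may again assume $AH\le K$. Note that $C_\phi\ge\max\{1,\sigma\}$, so (3) implies

$$\frac1n\sum_{i\le n}\gamma_i(a)\le2C_\phi\sqrt{H/n}. \tag{9}$$

**Part 1.** For each law $P$ on $[0,1]$, define

$$f_P(r)=\int_0^1\Big[h(F_P(y))+\phi(F_P(y))\big(F_P(y)-\mathbb I\{r\le y\}\big)\Big]dy,$$

and let $\mathcal F$ be the set of these functions. The function $h$ is convex with subgradient $-\phi$. Hence $\mathbb E_Qf_P\le M_\phi(Q)$ for all $Q$, with equality at $Q=P$. Each $f\in\mathcal F$ is $C_\phi$-Lipschitz and takes a value in $[0,1]$, so $|v-f|\le2C_\phi$ for $v\in[0,1]$.

Let $r_{i1},\dots,r_{iB}$ be the first $B$ rewards at visit $i$. Set $W_i(\mathbf f,v)=\prod_j(v-f_j(r_{ij}))$, and use the index

$$G_n(a)=\sup\Big\{v\in[0,1]:\ \inf_{\mathbf f\in\mathcal F^B}\frac1n\sum_{i\le n}W_i(\mathbf f,v)\le4(4C_\phi)^B\sqrt{H/n}\Big\},$$

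with the same conventions as in (5).

To control all $(\mathbf f,v)$ at once, put $\xi(r)=(1,\mathbb I_{[0,r]})\in\mathbb R\oplus L^2[0,1]$. Then

$$v-f(r)=\big\langle(v-f(0),-f'),\ \xi(r)\big\rangle,$$

and the two vectors have squared norms at most $5C_\phi^2$ and $2$. So $W_i$ is a linear functional, of norm at most $(5C_\phi^2)^{B/2}$, of the tensor $\Xi_i=\bigotimes_j\xi(r_{ij})$.

Pinelis (1994, Theorem 3.5) shows that a Hilbert-space martingale with $n$ increments of norm at most $R$ has norm above $R\sqrt{2nL}$ with probability at most $2e^{-L}$. Apply this to the differences $\Xi_i-\mathbb E_i\Xi_i$ with $R=2^{1+B/2}$, and take a union bound over $a$ and $n$. With probability at least $1-\delta$,

$$\sup_{\mathbf f,v}\Big|\frac1n\sum_{i\le n}(W_i-\mathbb E_iW_i)\Big|\le3(4C_\phi)^B\sqrt{H/n}\qquad\text{for all }a,n. \tag{10}$$

At $v=g(a)$ and $f_j=f_{\nu(a,j)}$, we have $\mathbb E_iW_i\le(2C_\phi)^{B-1}\gamma_i(a)$. By (9) and (10), $G_n(a)\ge g(a)$.

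For any $v\ge g(a)$ and any $\mathbf f$, we have $\mathbb E_iW_i\ge(v-g(a))^B$. By (10), every accepted $v\ge g(a)$ satisfies $(v-g(a))^B\le7(4C_\phi)^B\sqrt{H/n}$. Thus

$$G_n(a)-g(a)\le28C_\phi(H/n)^{1/(2B)}.$$

Lemma 9 with $n_0=1$ gives the claim.

**Part 2.** Write $h(s)=\sum_{k=0}^{D}\alpha_ks^k$ with $D\le m$. By (1), the bounded statistic

$$Z_i=\alpha_0+\sum_{k=1}^D\alpha_k\Big(1-\max_{j\le k}r_{ij}\Big)$$

has conditional mean $g(a)-\gamma_i(a)$. By Azuma's inequality and (9), with probability at least $1-2\delta$, its running average $\overline Z_n$ satisfies $|\overline Z_n-g(a)|\le C'\sqrt{H/n}$ for all $a$ and $n$. Here $C'$ depends only on $\phi$. Apply Lemma 9 to the index $\min\{1,\overline Z_n+C'\sqrt{H/n}\}$, with $G_0(a)=1$, $p=1/2$ and $n_0=1$. ∎
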